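\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}

\title{Prioritized Inverse Kinematics in Discrete Time:\\ Chattering at Nondegenerate Conflicts and Its Exact Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how sampled prioritized inverse kinematics (PIK) behaves when tasks with constant targets conflict.
We consider the usual null-space laws with constant damping or the Jacobian transpose; for one of the four laws the lower priority tasks are taken to be scalar.
Let $h$ be a small sampling period, let $d\ge2$ count the first unachievable task and those below it, and put $\chi=1/(2^d-2)$.
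Near a nondegenerate conflict, all continuous-time trajectories converge exponentially.
For analytic kinematics, almost no sampled trajectory converges there, and the joint speed returns forever to order at least $h^\chi$.
Under independent uniform perturbations of any size between $\exp(-h^{-\chi/3})$ and $h^4$, the root mean square joint speed, distance to the optimum, and joint acceleration almost surely have the exact orders $h^{\chi}$, $h^{\chi+1/2}$, and $h^{\chi-1}$.
Faster sampling therefore makes the acceleration diverge.
We also find the largest number of tasks for which determinant-based damping excludes period-two oscillations, and an activation function that makes the joint speed of a revolute mechanism tend to zero for almost every target and small $h$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{asks} are ranked because they may turn out to be incompatible.
In prioritized inverse kinematics (PIK), the ranking is enforced by confining each task to the null space of those above it \cite{Nakamura1987,Siciliano1991,Chiaverini1997}, and damping keeps the joint velocity bounded at singularities \cite{Nakamura1986}.
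When the targets cannot all be met, the mechanism is expected to stop at the best configuration that the ranking allows.
Antonelli \cite{Antonelli2009} studied convergence for independent tasks.
An and Lee \cite{An2019a} proved that a continuous strongly prioritized solution need not exist, and developed a continuous-time theory of existence, task convergence, and stability that allows for discontinuities.
Real controllers are sampled.
Falco and Natale \cite{Falco2011} analyzed the sampled loop for one task, and An and Lee \cite{An2019b} for a hierarchy, in both cases away from singularities.
A conflict, however, is always resolved at a singularity.
Instability there is familiar in practice.
Pfeiffer \emph{et al.} \cite{Pfeiffer2023} counter it with second-order information, and Tian \emph{et al.} \cite{Tian2026} relate observed command reversals to a rapidly rotating weak direction.
We know of no theorem that says whether the damped laws must oscillate, or by how much.

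We answer both questions at nondegenerate conflicts (Definition \ref{def:conflict}), for any number of tasks.
The laws are the four solutions of \cite{An2019a} with constant targets and constant damping; the second one is restricted to scalar lower priority tasks.
If $d\ge2$ tasks lie at or below the conflict, then the joints chatter, and the speed of the chattering is governed by
\[
h^{1/(2^d-2)},\qquad\text{that is,}\quad h^{1/2},\ h^{1/6},\ h^{1/14},\ \dots\quad\text{for } d=2,3,4,\dots
\]
as the sampling period $h$ tends to zero.
For analytic kinematics without perturbations, this order bounds the root mean square speed from above and, for almost every nearby initial value, the recurring peak speed from below (Lemma \ref{lem:trap} and Theorem \ref{thm:deterministic}).
With a very small random perturbation it is the exact root mean square speed, and the acceleration is larger by the factor $1/h$ (Theorem \ref{thm:random}).
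The exponent does not depend on the gains or on the amount of damping.

The cause is the discontinuity identified in \cite{An2019a}.
The conflicting task pulls the joints toward a point where the null space turns infinitely fast.
The last task then overshoots, and its finite steps disturb the conflicting task through the curvature of the kinematics.
That task corrects the disturbance, which disturbs the next task, and so on down the hierarchy, with a square root lost at each level.
A related balance occurs in gradient descent at the edge of stability \cite{Cohen2021,Damian2022}, and constant steps can also destabilize subgradient methods \cite{Josz2022}.
Our proofs do not use those results.

Section \ref{sec:preliminary} fixes the notation.
In Section \ref{sec:sampled}, we state the laws and bound the residual motion without any rank assumption.
In Section \ref{sec:conflict}, we describe the geometry of a conflict and show that the sampled map expands there.
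Section \ref{sec:chattering} contains the two main theorems.
In Section \ref{sec:remedy}, we examine two remedies, the determinant-based damping of \cite{An2019a} and activation functions.
Section \ref{sec:example} applies the results to planar arms, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}
\label{sec:preliminary}

Norms are Euclidean or spectral, $\mathcal R$ and $\mathcal N$ denote range and null space, $\D$ is the derivative, and smooth means $C^\infty$.
A subscript $1{:}a$ stacks the first $a$ blocks, and $m_{1:a}=m_1+\dots+m_a$.
We put $\sigma_{\min}(B)=\lambda_{\min}(BB^T)^{1/2}$.
The positive constants $c,C$ may change from line to line.
They may depend on the kinematics, targets, gains, and damping, but not on the sampling period, the perturbation, or the trajectory.
We write $x\asymp y$ if $cy\le x\le Cy$.

For a bounded sequence $x_t$, let $\M[x]$ be the limit of $R^{-1}\sum_{t<R}x_t$ along a sequence $R\to\infty$, and let $\rms(x)=\M[\|x\|^2]^{1/2}$.
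The sequence of horizons is arbitrary, except that it is thinned so that the finitely many means in use exist.
Our bounds therefore hold for both lower and upper limits.
The increments of a bounded sequence have mean zero.

\begin{lemma}\label{lem:recursion}
Let $\beta>1$ and $\tau,X_1,\dots,X_l\in[0,C]$.
If $X_a\le C(\tau+\sum_{b<a}X_b^{1/\beta})$ for all $a$, then $X_a\le C\tau^{\beta^{1-a}}$.
\end{lemma}
\begin{proof}
Use induction on $a$. Since $\tau$ is bounded, its smallest power dominates.
\end{proof}

\begin{lemma}\label{lem:fiber}
Let $\phi$ and $F$ be smooth near $q^*$, with $\nabla\phi(q^*)=0$, $\D F(q^*)$ of full row rank, and $\nabla^2\phi(q^*)$ positive definite on $\mathcal N(\D F(q^*))$.
Let $\xi$ be the orthogonal projection of $\nabla\phi$ onto $\mathcal N(\D F)$.
Near $q^*$ there is a map $\varpi(q)$, which is a smooth function of $F(q)$, such that $G=\phi-\phi\circ\varpi$ satisfies
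\[
G\asymp\|\xi\|^2,\qquad \|q-\varpi(q)\|+\|\nabla G\|\le C\|\xi\|.
\]
\end{lemma}
\begin{proof}
In local coordinates $(F,x)$, the function $\phi$ is strongly convex in $x$.
Let $\varpi$ be the minimizer on each fiber of $F$, which is smooth by the implicit function theorem.
Then $\|\xi\|\asymp\|\partial_x\phi\|\asymp\|q-\varpi(q)\|$ and $G\asymp\|q-\varpi(q)\|^2$.
Since $G\ge0$ vanishes at $\varpi(q)$, so does $\nabla G$.
\end{proof}

\section{Sampled Prioritized Inverse Kinematics}
\label{sec:sampled}

There are $l\ge2$ tasks, with smooth forward kinematic functions $f_a:\R^n\to\R^{m_a}$, constant targets $p_a$, errors $e_a=p_a-f_a$, and Jacobians $J_a=\D f_a$.
Let $N_a$ be the orthogonal projector onto $\mathcal N(J_{1:a})$, with $N_0=I$.
Put $B_a=J_aN_{a-1}$ and $\Delta_a=\det(J_{1:a}J_{1:a}^T)^{1/2}$, with $\Delta_0=1$, so that $\Delta_a=\Delta_{a-1}\det(B_aB_a^T)^{1/2}$.
With the identity preconditioner, the $\boldsymbol\pi_\alpha$-PIK solutions of \cite{An2019a} are
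\begin{equation}\label{eq:law}
u=\sum_{a=1}^lu_a,\qquad u_a=B_a^TL_a\Big(k_a\psi_ae_a-\theta J_a\sum_{b<a}u_b\Big),
\end{equation}
where $\theta=1$ for $\alpha=1$ and $\theta=0$ otherwise, and
\[
L_a=\begin{cases}w_a(w_aB_aB_a^T+\mu_a^2I)^{-1},&\alpha=1,3,\\ w_a(w_aJ_aJ_a^T+\mu_a^2I)^{-1},&\alpha=2,\\ I,&\alpha=4,\end{cases}
\qquad w_a=\det(B_aB_a^T)^\nu .
\]
Here $k_a,\mu_a>0$, $\nu\ge0$, and $0^0=1$.
Constant damping is the case $\nu=0$, and we also set $\nu=0$ for the transpose law $\alpha=4$.
For $\alpha=2$ we assume $m_2=\dots=m_l=1$ throughout, which ensures the commutation assumption (A5) of \cite{An2019a}.
The activation functions $\psi_a\in[0,1]$ equal $1$ except in Theorem \ref{thm:activation}.
Holding the command for a period $h$ gives
\begin{equation}\label{eq:sampled}
q_{t+1}=\Phi(q_t)+\varepsilon_t,\qquad \Phi(q)=q+hu(q),\qquad \|\varepsilon_t\|\le\eta\le h^4,
\end{equation}
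where $\varepsilon_t$ is a perturbation such as round-off, and $\eta=0$ is allowed.

Let $\Omega$ be a convex set on which $f$, $\D f$, and $\D^2f$ are bounded.
If $f$ is periodic in every joint, as for revolute mechanisms, we may take $\Omega=\R^n$.
Define
\[
z_a=k_a\psi_aB_a^TL_ae_a,\qquad A_a=k_a\psi_aB_aB_a^TL_a,\qquad \mathcal E_a=\langle e_a,J_az_a\rangle=\langle e_a,A_ae_a\rangle .
\]
The vectors $u_a$ are mutually orthogonal, and $J_bu_a=J_bz_a=0$ for $b<a$.
The matrix $L_a$ is symmetric, commutes with $B_aB_a^T$, and has eigenvalues $\asymp w_a$.
Hence $A_a$ is symmetric, positive semidefinite, and bounded, and on $\Omega$
\begin{gather}
\|z_a\|\asymp\psi_aw_a\|B_a^Te_a\|,\qquad \mathcal E_a\asymp\psi_aw_a\|B_a^Te_a\|^2,\label{eq:size}\\
\|u_a-z_a\|\le C\sum_{b<a}\|z_b\|,\qquad \|u\|\asymp\sum_a\|z_a\|.\label{eq:triangular}
\end{gather}
The next lemma is a sampled counterpart of the error dynamics in \cite[Sec.~VI]{An2019a}.
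Put $\beta=(2\nu+2)/(2\nu+1)$.

\begin{lemma}\label{lem:energy}
For small $h$ and every step $q\mapsto q'$ of \eqref{eq:sampled} within $\Omega$,
\begin{align}
\|e_a(q')\|&\le\|(I-hA_a)e_a\|+Ch\sum_{b<a}\|z_b\|+C(h^2\|u\|^2+\eta),\label{eq:step}\\
\|(I-hA_a)e_a\|&\le\|e_a\|-ch\|z_a\|^\beta,\label{eq:descent}
\end{align}
where functions without an argument are evaluated at $q$.
\end{lemma}
\begin{proof}
Taylor's formula, \eqref{eq:triangular}, and $J_au_b=0$ for $b>a$ give \eqref{eq:step}.
For \eqref{eq:descent} we may assume $z_a\ne0$.
If $h\|A_a\|\le1$, then $\|(I-hA_a)e_a\|^2\le\|e_a\|^2-h\mathcal E_a$, so the norm falls by at least $h\mathcal E_a/(2\|e_a\|)$.
Let $g=\|B_a^Te_a\|$.
We have $w_a\le C\sigma_{\min}(B_a)^{2\nu}\le C(g/\|e_a\|)^{2\nu}$ and $2\nu(\beta-1)=2-\beta$.
By \eqref{eq:size}, $\|z_a\|^\beta/\mathcal E_a\le Cw_a^{\beta-1}g^{\beta-2}\le C\|e_a\|^{\beta-2}\le C/\|e_a\|$.
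\end{proof}

\begin{theorem}\label{thm:upper}
Let $\nu=0$ and let $h$ be small.
Every trajectory of \eqref{eq:sampled} that stays in $\Omega$ satisfies $\rms(u)\le Ch^{1/(2^l-2)}$.
\end{theorem}
\begin{proof}
Put $X_a=\M[\|z_a\|^2]$, $Y=\M[\|u\|^2]$, and $\tau=hY+h^3$.
Taking means in Lemma \ref{lem:energy} and using the Cauchy--Schwarz inequality gives $X_a\le C(\tau+\sum_{b<a}X_b^{1/2})$.
By Lemma \ref{lem:recursion} and \eqref{eq:triangular}, $Y\le C\tau^{2^{1-l}}$.
If $Y\le h^2$, we are done.
Otherwise $\tau\le2hY$, and so $Y^{2^{l-1}-1}\le Ch$.
\end{proof}

\section{Nonsmoothness at a Conflict}
\label{sec:conflict}

In this section and the next, $\nu=0$.
We will show that the bound of Theorem \ref{thm:upper} is attained under ordinary conditions.

\begin{definition}\label{def:conflict}
Let $1\le j<l$.
A point $q^*$ is a \emph{nondegenerate conflict} at level $j$, of \emph{depth} $d=l-j+1$, if the following hold at $q^*$:
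\begin{itemize}
\item[(C1)] $e_a=0$ for $a<j$, and $e_a\ne0$ for $a\ge j$;
\item[(C2)] $J_{1:j-1}$ has full row rank, and $q^*$ is a local minimizer, with positive definite Hessian, of $\|e_j\|^2$ on the manifold $\{e_{1:j-1}=0\}$;
\item[(C3)] $m_{1:l-1}<n$, $\operatorname{rank}J_{1:l-1}=m_{1:l-1}-1$, and $B_l^Te_l\ne0$.
\end{itemize}
\end{definition}

Such a point is a strict local lexicographic minimizer of the errors.
Conditions (C1) and (C2) force $J_{1:j}$ to lose rank.
Condition (C3) says that no further rank is lost, and that the last task has room and reason to move.
The last task may have any dimension, so it can be a full posture task when $\alpha\neq2$.
By the implicit function theorem and the semicontinuity of rank, a nondegenerate conflict persists under small changes of the targets and $C^2$-small changes of $f$.

Fix such a point and put $\chi=1/(2^d-2)$, so that $1+2\chi=2^d\chi$.
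From now on $\Omega$ is a sufficiently small open ball about $q^*$.
By the multiplier rule, there is a vector $\ell$ such that
\[
\phi=\langle\ell,f_{1:j-1}\rangle-\langle e_j(q^*),f_j\rangle
\]
has $\nabla\phi(q^*)=0$.
By (C2), $J_j^TJ_j+S$ is positive definite on $\mathcal N(J_{1:j-1})$ at $q^*$, where $S=\nabla^2\phi(q^*)$.
Hence $S$ is positive definite on $\mathcal N(J_{1:j}(q^*))$.

Choose a component of $f_j$ that has a nonzero coefficient in $\phi$.
For $j\le a<l$, let $F_a$ be $f_{1:a}$ with this component deleted.
Then $(\phi,F_a)$ is a constant invertible linear transform of $f_{1:a}$, and $\D F_a$ has full row rank on $\Omega$ by (C3).
Let $\Pi_a$ be the orthogonal projector onto $\mathcal N(\D F_a)$, which is smooth, and define
\[
\xi_a=\Pi_a\nabla\phi,\qquad\rho_a=\|\xi_a\|,\qquad\omega_a=\xi_a/\rho_a,
\]
with $\omega_a=0$ if $\rho_a=0$, and $\rho_{j-1}=1$.
Then $N_a=\Pi_a-\omega_a\omega_a^T$, so all discontinuity of $u$ comes from the vectors $\omega_a$.
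We have $\rho_a\asymp\Delta_a$ and $\rho_{l-1}\le\dots\le\rho_j\le C\|q-q^*\|$.
For $a\ge j$ the error $e_a$ is bounded away from zero, so $\sigma_{\min}(B_a)\le C\|z_a\|$.
Therefore
\begin{equation}\label{eq:product}
\rho_a\le C\rho_{a-1}\|z_a\|\qquad(j\le a<l).
\end{equation}
For $j<a\le l$, let $\gamma_a=\Pi_{a-1}J_a^Te_a$, which does not vanish by (C1) and (C3).
Define
\[
P_a=\Pi_{a-1}-\gamma_a\gamma_a^T/\|\gamma_a\|^2,\qquad y_a=P_a\nabla\phi .
\]
Both $\|y_a\|\|\gamma_a\|$ and $\rho_{a-1}\|N_{a-1}\gamma_a\|$ equal the area of the parallelogram spanned by $\xi_{a-1}$ and $\gamma_a$.
Since $N_{a-1}\gamma_a=B_a^Te_a$, we get
\begin{equation}\label{eq:area}
\|y_a\|\asymp\rho_{a-1}\|z_a\|\qquad(j<a\le l).
\end{equation}
Finally, put $r=\sum_{a<j}\|e_a\|$, $\bar z=\sum_{a<l}\|z_a\|$, $V_a=\|e_a\|^2/2$, and
\[
W=\|e_j\|-\|e_j(q^*)\|+\sum_{a<j}K_0^{j-a}\|e_a\|
\]
with a large constant $K_0$.

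\begin{lemma}\label{lem:trap}
There is an open neighborhood $U\subset\Omega$ of $q^*$, independent of $h$, such that the following hold.
\begin{enumerate}
\item On $\Omega$, $W\asymp r+\|q-q^*\|^2\asymp r+\|z_j\|^2$.
For small $h$, the set $U$ is invariant under \eqref{eq:sampled}, and in $U$
\begin{equation}\label{eq:W}
W(q_{t+1})\le(1-ch)W(q_t)+C(h^2\|u(q_t)\|^2+\eta).
\end{equation}
\item Every Krasovskii solution of $\dot q=u(q)$ that starts in $U$ converges exponentially to $q^*$.
\item For small $h$, every trajectory of \eqref{eq:sampled} in $U$ satisfies
\begin{equation}\label{eq:localupper}
\rms(u)\le Ch^\chi,\quad \rms(\bar z)\le Ch^{2\chi},\quad \rms(q-q^*)\le Ch^{\chi+1/2},\quad \rms(z_a)\le Ch^{2^{l-a}\chi}\ \ (j\le a\le l).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Each $q\in\Omega$ lies within $Cr$ of a point $\bar q$ with $e_{1:j-1}(\bar q)=0$.
On that manifold, $-B_j^Te_j$ is the gradient of $V_j$.
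So (C2) gives $\|e_j(\bar q)\|-\|e_j(q^*)\|\asymp\|\bar q-q^*\|^2\asymp\|B_j^Te_j(\bar q)\|^2$.
As $\|e_j\|$ and $B_j^Te_j$ are Lipschitz, the equivalences follow for large $K_0$.
For $a<j$ we have $A_a\ge cI$ and $\|z_a\|\asymp\|e_a\|$.
Add the inequalities \eqref{eq:step} with the weights in $W$, and use \eqref{eq:descent} for $a=j$.
For large $K_0$, this bounds the increment of $W$ by $-ch(r+\|z_j\|^2)+C(h^2\|u\|^2+\eta)$, which is \eqref{eq:W}.
Take for $U$ a small strict sublevel set of $W$ in $\Omega$.
It is invariant for small $h$ because $u$ is bounded.

2) A Krasovskii velocity at $q$ is a convex combination of limits of $u$ at $q$.
The function $J_{1:j}u=J_{1:j}(u_1+\dots+u_j)$ is continuous, so $J_{1:j}\dot q=J_{1:j}u(q)$ almost everywhere.
Since $W$ is a Lipschitz function of $f_{1:j}$, letting $h\to0$ in \eqref{eq:W} with $\eta=0$ gives $\dot W\le-cW$ almost everywhere.

3) Use the notation in the proof of Theorem \ref{thm:upper}.
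The mean of \eqref{eq:W} gives
\begin{equation}\label{eq:meanW}
\M[r]+X_j+\M[\|q-q^*\|^2]\le C\tau=C(hY+h^3).
\end{equation}
Lemmas \ref{lem:energy} and \ref{lem:recursion}, started at level $j$, then give $X_a\le C\tau^{2^{j-a}}$ for $a\ge j$, and $Y\le C\tau^{2^{1-d}}$.
As before, $Y\le Ch^{2\chi}$.
Hence $\tau\le Ch^{1+2\chi}=Ch^{2^d\chi}$, and \eqref{eq:localupper} follows.
\end{proof}

The sampled trajectory is thus trapped near $q^*$.
We now show that it cannot remain both slow and very close to the singular set.
Let $P=P_l(q^*)$ and $E=\mathcal R(P)$.
Then $\dim E=n-m_{1:l-1}\ge1$ and $E\subset\mathcal N(J_{1:j}(q^*))$.
So there is $c_S>0$ with $\|PSv\|\ge2c_S\|v\|$ on $E$.
The cone
\[
\mathcal K=\{v\mid\|PSv\|\ge c_S\|v\|\}
\]
contains every vector that makes a sufficiently small angle with $E$.

\begin{lemma}\label{lem:expansion}
The following holds for every sufficiently small $\delta>0$ and all $h>0$.
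Let $q,q'\in U$ satisfy $\|u(q)\|,\|u(q')\|\le\delta$ and $v=q'-q\in\mathcal K$, and put $\rho=\max\{\rho_{l-1}(q),\rho_{l-1}(q')\}$.
Then $\rho>0$ and
\begin{equation}\label{eq:stiff}
\|u(q')-u(q)\|\ge c\|v\|/\rho .
\end{equation}
If also $\rho\le\delta h$, then $\Phi(q')-\Phi(q)$ lies in $\mathcal K$ and has norm at least $2\|v\|$.
\end{lemma}
\begin{proof}
Here $o(1)$ denotes quantities that tend to zero uniformly as $\delta\to0$.
By \eqref{eq:triangular} and Lemma \ref{lem:trap}, both points are within $o(1)$ of $q^*$, so $\rho=o(1)$.
At both points $\rho_{l-1}>0$, since otherwise $\|z_l\|\asymp\|\gamma_l\|\ge c$.
By symmetry, assume $\rho=\rho_{l-1}(q)$.

Since $\D y_l(q^*)=PS$, we have $y_l(q')-y_l(q)=PSv+o(1)\|v\|$.
By \eqref{eq:area}, $\|y_l\|\le C\delta\rho$ at both points.
As $v\in\mathcal K$, it follows that $\|v\|\le C\delta\rho$.
Together with \eqref{eq:product} at $q$, this shows that on the whole segment from $q$ to $q'$
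\[
\rho_{l-1}=(1+o(1))\rho,\qquad\|y_l\|=o(1)\rho,\qquad\rho/\rho_a=o(1)\quad(j\le a\le l-2).
\]
Write $\gamma^*=\gamma_l(q^*)$.
On the segment, $\omega_{l-1}=\pm\gamma^*/\|\gamma^*\|+o(1)$ with a fixed sign.
Therefore $N_{l-1}=P+o(1)$ and
\[
\D\omega_{l-1}=\rho_{l-1}^{-1}(I-\omega_{l-1}\omega_{l-1}^T)\D\xi_{l-1}=(PS+o(1))/\rho .
\]

Because $\nu=0$, the terms $u_1,\dots,u_{l-1}$ are smooth functions of $q$ and $\omega_j,\dots,\omega_{l-2}$, and $\|\D\omega_a\|\le C/\rho_a$.
So these terms have derivatives $o(1)/\rho$ on the segment.
They are also $o(1)$ there, since they are so at $q$.
The last term is
\[
u_l=HN_{l-1}\tilde\gamma,\qquad\tilde\gamma=\gamma_l-(\theta/k_l)J_l^TJ_l\sum_{a<l}u_a,
\]
where $H=k_l(B_l^TB_l+\mu_l^2I)^{-1}$ for $\alpha=1,3$, and $H$ is a smooth positive multiple of $I$ for $\alpha=2,4$.
We have $\tilde\gamma=\gamma^*+o(1)$, $\D\tilde\gamma=o(1)/\rho$, and $\|\D H\|\le C/\rho$.
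Also $H=H^*+o(1)$, where $H^*$ is obtained by putting $q=q^*$ and $N_{l-1}=P$.
This matrix is positive definite and maps $E$ into itself.

Since $P\gamma^*=0$, we have $N_{l-1}\tilde\gamma=o(1)$, so the term with $\D H$ contributes only $o(1)/\rho$ to $\D u_l$.
Differentiating $N_{l-1}=\Pi_{l-1}-\omega_{l-1}\omega_{l-1}^T$ and using $P\gamma^*=0$ again, we obtain
\[
\rho\,\D u=\mp\|\gamma^*\|H^*PS+o(1).
\]
Integration along the segment gives $\rho(u(q')-u(q))=v_1+o(1)\|v\|$, with $v_1\in E$ and $\|v_1\|\ge c\|v\|$.
This proves \eqref{eq:stiff}.
If $\rho\le\delta h$, then $\Phi(q')-\Phi(q)=(h/\rho)(v_1+o(1)\|v\|)$ with $h/\rho\ge1/\delta$, which proves the rest.
\end{proof}

Fix such a $\delta$.
We take it small enough that, whenever $q\in U$ and $\|u(q)\|\le\delta$, the range of $N_{l-1}(q)=P+o(1)$ lies with a fixed angular margin inside $\mathcal K$.
Define
\[
Z=\{q\in U\mid\|u(q)\|\le\delta,\ \rho_{l-1}(q)\le\delta h\}.
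\]
Iterating Lemma \ref{lem:expansion} gives the following property.
\begin{itemize}
\item[(E)] Suppose that two trajectories have the same perturbations, that their initial values differ by $v\in E$, and that the first $R$ points of both lie in $Z$. Then $\|v\|\le C2^{-R}$.
\end{itemize}

\section{Chattering}
\label{sec:chattering}

We first show that the chattering sustains itself without any perturbation.

\begin{theorem}\label{thm:deterministic}
Let $q^*$ be a nondegenerate conflict of depth $d$, and let $\nu=0$ and $\eta=0$.
Assume that $f$ is real analytic.
There is $c_0>0$ such that, for every small $h$ and almost every $q_0\in U$,
\[
\limsup_{t\to\infty}\|u(q_t)\|\ge c_0h^{1/(2^d-2)} .
\]
In particular, $q_t$ does not converge.
\end{theorem}
\begin{proof}
\emph{1) Almost no trajectory ends in $Z$.}
The points whose whole trajectory lies in $Z$ form a Borel set.
By (E), it meets each line parallel to a fixed nonzero vector of $E$ at most once, so it is null.
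It remains to show that preimages of null sets under $\Phi$ are null.

The set $\{\rho_{l-1}=0\}$ lies in the zero set of $\Pi_{l-1}(q^*)\xi_{l-1}$.
This map has derivative $\Pi_{l-1}(q^*)S$ at $q^*$, so it is a submersion into a space of dimension $\dim E+1\ge2$.
Hence $\Omega'=\{q\in\Omega\mid\rho_{l-1}>0\}$ is open, connected, and of full measure in $\Omega$.
On $\Omega'$ the map $\Phi$ is analytic, and $\det\D\Phi=\det(I+h\D u)$ is nonzero at any fixed point of $\Omega'$ once $h$ is small.
Thus $\Phi$ is a local diffeomorphism off a null set, as required.

\emph{2) A slow trajectory ends in $Z$.}
Suppose that $\|u(q_t)\|\le\bar u=c_0h^\chi$ for all large $t$, where $c_0\le1$, and put $\tau=h\bar u^2$.
We claim that, for all large $t$,
\begin{equation}\label{eq:claim}
r\le C\tau,\qquad\rho_{a-1}\|z_a\|^2\le C\tau\quad(j\le a<l),
\end{equation}
with $C$ independent of $c_0$.
The bound on $r$ and the case $a=j$ follow from \eqref{eq:W}.
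Let $j<a<l$, and assume the claim at the preceding levels.

Apply Lemma \ref{lem:fiber} with $F=(F_{a-1},V_a)$.
The projected gradient is $y_a$, so $G\asymp\|y_a\|^2$ and $\|\nabla G\|\le C\|y_a\|$.
Let $\lambda(q)$ be the partial derivative of $\phi\circ\varpi$ with respect to $V_a$; it is smooth.
Then $\Pi_{a-1}\nabla G=\xi_{a-1}+\lambda\gamma_a$, and by \eqref{eq:area} this vector has norm at most $C\bar u\rho_{a-1}$.
Also $\rho_{a-1}\ge\rho_{l-1}>0$, as in Lemma \ref{lem:expansion}.
So for small $h$,
\[
|\lambda|\asymp\rho_{a-1}>0,\qquad Q:=G/|\lambda|\asymp|\lambda|\|z_a\|^2 .
\]
The induction hypothesis gives $|\lambda|\|z_b\|^2\le C\tau$ for every $b<a$.
We have $\langle\nabla G,u_b\rangle=0$ for $b>a$, and $\langle\nabla G,z_a\rangle=\lambda\mathcal E_a$.
Denote values at the next step by a prime.
Taylor's formula and \eqref{eq:triangular} give
\[
G'=G+h\lambda\mathcal E_a+O\big(h\sqrt{Q\tau}+h\tau\big),\qquad|\lambda|\mathcal E_a\asymp Q,\qquad\lambda'=\lambda+O(h\bar u).
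\]

Let $K$ be a large constant, and suppose that $Q\ge K\tau$.
Then $|\lambda|\ge cQ/\bar u^2\ge cKh$, and the error term in $G'$ is small compared with $hQ$.
It follows that $\lambda'$ has the sign of $\lambda$ and that
\[
Q'=Q(1+\varsigma h/\lambda)\qquad\text{with }\varsigma\asymp1 .
\]
If $\lambda>0$, this situation repeats forever and $Q$ grows geometrically, which is impossible because $Q$ is bounded.
So $\lambda<0$ and $Q'\le(1-ch)Q$ whenever $Q\ge K\tau$.

Suppose instead that $Q<K\tau$.
If $|\lambda|\le h$, then $Q'\le C|\lambda'|\bar u^2\le C\tau$.
If $|\lambda|>h$, then $|\lambda'|\ge|\lambda|/2$ and $G'\le C(G+h^2\bar u^2)$, so again $Q'\le C\tau$.
Thus $Q$ eventually falls below $K\tau$, and afterwards stays below $C\tau$.
This proves \eqref{eq:claim}.

By \eqref{eq:product} and \eqref{eq:claim}, $\rho_a\le C\sqrt{\tau\rho_{a-1}}$ for $j\le a<l$.
Since $\rho_{j-1}=1$ and $(1+2\chi)(1-2^{1-d})=1$,
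\[
\rho_{l-1}\le C\tau^{1-2^{1-d}}\le Cc_0h
\]
for all large $t$.
Choose $c_0$ with $Cc_0\le\delta$.
For small $h$ the trajectory then ends in $Z$, so $q_0$ belongs to the null set of part 1).
\end{proof}

Theorem \ref{thm:deterministic} bounds the peaks.
To bound the means we need to limit the length of the visits to $Z$, and a tiny perturbation is enough for that.

\begin{theorem}\label{thm:random}
Let $q^*$ be a nondegenerate conflict at level $j$ of depth $d$, and let $\nu=0$ and $\chi=1/(2^d-2)$.
Let the $\varepsilon_t$ be independent and uniformly distributed in the ball of radius $\eta$, where $\exp(-h^{-\chi/3})\le\eta\le h^4$.
For every small $h$ and every $q_0\in U$, almost surely
\[
\rms(u)\asymp h^\chi,\qquad\rms(q-q^*)\asymp h^{\chi+1/2},\qquad\rms\Big(\frac{u(q_{t+1})-u(q_t)}h\Big)\asymp h^{\chi-1},
\]
and $\rms(z_a)\asymp h^{2^{l-a}\chi}$ for $j\le a\le l$.
The constants do not depend on $\eta$.
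\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{eq:localupper}.
In this proof, $\rho=\rho_{l-1}$ and $\xi=\xi_{l-1}$.

\emph{1) Most of the time, $\rho\ge\delta h/2$.}
Divide the steps into consecutive blocks of length $R=\lceil h^{-\chi/2}\rceil$.
Condition on all perturbations except the one that produces the first point of a block.
By (E), the values of this perturbation for which the whole block lies in $Z$ meet each line parallel to a fixed vector of $E$ in a set of diameter at most $C2^{-R}$.
Given the past, the block therefore lies in $Z$ with probability at most $C2^{-R}/\eta\le1/8$.
By the strong law for bounded martingale differences, such blocks almost surely have upper density at most $1/8$.

By \eqref{eq:localupper}, the blocks in which $\sum\|u\|>h^{\chi/4}$ have upper density at most $CRh^{3\chi/4}\le1/8$.
Each remaining block contains a point outside $Z$ with $\|u\|\le\delta$, and hence with $\rho>\delta h$.
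Within that block $q$ moves by at most $h^{1+\chi/4}+R\eta$, which is negligible compared with $h$.
Since $\rho$ is Lipschitz, $\rho\ge\delta h/2$ on a set of steps of lower density at least $3/4$.

\emph{2) Speed and distance.}
By \eqref{eq:product}, $\rho\le C\prod_{a=j}^{l-1}\|z_a\|$.
H\"older's inequality, part 1), and \eqref{eq:localupper} give
\begin{equation}\label{eq:holder}
ch^2\le\M[\rho^{2/(d-1)}]^{d-1}\le C\prod_{a=j}^{l-1}X_a\le C\prod_{a=j}^{l-1}h^{2^{l-a+1}\chi}=Ch^2 .
\end{equation}
So each of the upper bounds on $X_j,\dots,X_{l-1}$ is attained up to a constant.
In particular $X_j\ge ch^{1+2\chi}$.
This gives the lower bound on the distance, since $\|z_j\|\le C\|q-q^*\|$.
By \eqref{eq:meanW} it also gives $Y\ge ch^{2\chi}$.
Finally, $X_l\ge cY-C\M[\bar z^2]\ge ch^{2\chi}$.

\emph{3) At least half of $X_l$ comes from steps with $\rho\le C_1h$.}
Apply Lemma \ref{lem:fiber} with $F=F_{l-1}$, so that $G\asymp\rho^2$.
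Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
For $1\le K\le1/h$, put
\[
\zeta_K=\zeta\big(G/(Kh)^2\big),\qquad\Theta=\zeta_K\,(V_l-V_l\circ\varpi).
\]
Since $\|\nabla G\|+|V_l-V_l\circ\varpi|\le C\rho$, we have
\[
\|\nabla\Theta\|\le C\,\mathbf 1_{\rho\ge cKh},\qquad\|\nabla^2\Theta\|\le C/(Kh),
\]
with constants independent of $K$.
Both $G$ and $V_l\circ\varpi$ are functions of $f_{1:l-1}$, so $\langle\nabla\Theta,z_l\rangle=-\zeta_K\mathcal E_l$.
Moreover $\|u-z_l\|\le C\bar z$.
Taking the mean of the Taylor expansion of the increment of $\Theta$, we find
\[
\M[\zeta_K\|z_l\|^2]\le C\rms(\bar z)\,\M[\mathbf 1_{\rho\ge cKh}]^{1/2}+CY/K+Ch^3\le Ch^{2\chi}K^{-1/(d-1)}+Ch^3 .
\]
The second inequality uses \eqref{eq:localupper} and Markov's inequality applied to \eqref{eq:holder}.
Fix $K$ so large that the right side is at most $X_l/2$ for small $h$.
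Since $\zeta_K=1$ unless $\rho\le C_1h$ for a constant $C_1$, we get $\M[\|z_l\|^2\mathbf 1_{\rho\le C_1h}]\ge X_l/2$.

\emph{4) Acceleration.}
Consider a step $q\mapsto q'$ with
\begin{equation}\label{eq:goodstep}
\rho(q)\le C_1h,\qquad\|z_l(q)\|\ge K'\big(\bar z(q)+\bar z(q')+h^3\big),
\end{equation}
where $K'$ is a large constant.
Then $\rho(q')\le Ch$, $\|u(q)\|\asymp\|u_l(q)\|\asymp\|z_l(q)\|$, and
\[
q'-q=h\big(u_l(q)+O(\|u_l(q)\|/K')\big).
\]
We claim that $\|u(q')-u(q)\|\ge c\|z_l(q)\|$.

Suppose that $\|u(q)\|\le\delta/2$.
The claim is clear if $\|u(q')\|>\delta$.
Otherwise $q'-q\in\mathcal K$, because $u_l(q)\in\mathcal R(N_{l-1}(q))$, and the claim follows from \eqref{eq:stiff}.

Suppose that $\|u(q)\|>\delta/2$.
At both points $u_l$ is orthogonal to $\xi$, so
\[
\langle u_l(q)-u_l(q'),\xi(q')\rangle=\langle u_l(q),\xi(q')-\xi(q)\rangle\ge ch\|u_l(q)\|^2 .
\]
The inequality holds for small $\Omega$ and large $K'$, because $u_l(q)\in\mathcal R(\Pi_{l-1}(q))$ and $\D\xi(q^*)=\Pi_{l-1}(q^*)S$ is positive definite on $\mathcal R(\Pi_{l-1}(q^*))$.
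As $\|\xi(q')\|\le Ch$, we get $\|u_l(q')-u_l(q)\|\ge c\delta\|u_l(q)\|$.
The other terms of $u$ change by at most $C\|u_l(q)\|/K'$, and the claim follows for large $K'$.

The steps that violate the second condition in \eqref{eq:goodstep} contribute at most $Ch^{4\chi}$ to $X_l$.
By part 3), $\M[\|u(q_{t+1})-u(q_t)\|^2]\ge c(X_l/2-Ch^{4\chi})\ge ch^{2\chi}$.
\end{proof}

\begin{remark}
The perturbation itself produces speeds of at most $h^3$, far below $h^\chi$.
The lower bound on the acceleration shows that the motion is an oscillation on the time scale of the sampling period, and not a slow drift.
The case $j=1$ shows that the exponent in Theorem \ref{thm:upper} cannot be improved.
The restriction $d\ge2$ is necessary.
If (C1) and (C2) hold with $j=l$, then the proof of \eqref{eq:W} still applies and $\|u\|^2\le CW$, so unperturbed trajectories converge geometrically.
\end{remark}

\section{Damping and Activation}
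\label{sec:remedy}

The damping of \cite{An2019a} with $\nu>0$ slows a task down near its own singularity.
It leaves the discontinuity of the projectors in place, and a fixed $\nu$ protects only a bounded number of tasks.

\begin{theorem}\label{thm:period}
Let $\nu\ge0$, $\beta=(2\nu+2)/(2\nu+1)$, and $\eta=0$, and let $h$ be small.
\begin{enumerate}
\item Let $\Omega$ be as in Section \ref{sec:sampled}.
If $\beta^l\le2$, then $\Phi$ has no orbit of least period two in $\Omega$.
If $\beta^l>2$, then every such orbit has speed at most $Ch^{1/(\beta^l-2)}$.
\item Let $\beta^l>2$ and $n=l$, let all tasks be scalar, and let $q^*$ be a nondegenerate conflict at level $1$.
Then $\Phi$ has an orbit of period two with speed $\asymp h^{1/(\beta^l-2)}$, which tends to $q^*$ as $h\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The speed has the same value $\bar u>0$ at both points.
Let $X_a$ be the sum of $\|z_a\|^\beta$ over the orbit.
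Lemma \ref{lem:energy} gives $X_a\le C(h\bar u^2+\sum_{b<a}X_b^{1/\beta})$.
By Lemma \ref{lem:recursion}, $\bar u^{\beta^l}\le Ch\bar u^2$.
Since $\bar u$ is bounded, both assertions follow.

2) Changing the signs of $f_a$ and $p_a$ does not change $u$.
So assume $e_1(q^*)<0$ and $e_a(q^*)>0$ for $a\ge2$.
Then $\phi$ is a positive multiple of $f_1$, and $S$ is positive definite.
Let $g_1,\dots,g_l$ be a smooth orthonormal frame whose first $l-1$ vectors come from the Gram--Schmidt process applied to $\nabla f_2,\dots,\nabla f_l$.
The functions $x_a=\langle\nabla\phi,g_a\rangle$ are local coordinates, and $\xi_a=\sum_{b\ge a}x_bg_b$ for $a<l$.
Use this formula for $a=l$ as well, and put $\rho_a=\|\xi_a\|$ and $s_a=\rho_a/\rho_{a-1}$.
Up to smooth positive factors, $B_1^T$ equals $\xi_1$, and for $a\ge2$ the vector $B_a^T$ equals
\[
s_a^2g_{a-1}-x_{a-1}\xi_a/\rho_{a-1}^2,
\]
whose norm is $s_a$.
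Suppose that $x_1,\dots,x_{l-1}>0$, $x_l\ne0$, $s_l\to0$, and $s_a/s_{a+1}\to0$ for $a<l$.
Then \eqref{eq:law} gives, with constants $\kappa_a>0$,
\begin{equation}\label{eq:components}
\begin{aligned}
\langle u,g_a\rangle&=(1+o(1))\kappa_{a+1}s_{a+1}^{2\nu+2}-(1+o(1))\kappa_as_a^{2\nu+1}\qquad(a<l),\\
\langle u,g_l\rangle&=-(1+o(1))\kappa_l\operatorname{sgn}(x_l)s_l^{2\nu+1}.
\end{aligned}
\end{equation}
Indeed, the terms $u_b$ with $b<a$ contribute $O(s_b^{2\nu+1})$ to the $a$-th component, and those with $b>a+1$ contribute nothing.

Let $S_l=\langle g_l(q^*),Sg_l(q^*)\rangle$, and define $\bar s_1,\dots,\bar s_l>0$ by
\begin{equation}\label{eq:balance}
\kappa_{a+1}\bar s_{a+1}^{2\nu+2}=\kappa_a\bar s_a^{2\nu+1}\quad(a<l),\qquad hS_l\kappa_l\bar s_l^{2\nu}=2\bar s_1\cdots\bar s_{l-1}.
\end{equation}
Since
\begin{equation}\label{eq:geometric}
\beta+\dots+\beta^{l-1}-2\nu=(2\nu+1)(\beta^l-2)>0,
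\end{equation}
there is a unique solution, with $\bar s_a\asymp\bar s_l^{\beta^{l-a}}$ and $\bar s_l^{2\nu+1}\asymp h^{1/(\beta^l-2)}$.

For $\sigma$ in a small closed ball about $\mathbf 1=(1,\dots,1)$, let $q$ be the point with all $x_a>0$ and $s_a=\sigma_a\bar s_a$, and let $q'=\Phi(q)$.
By \eqref{eq:components} and \eqref{eq:balance}, $\|q'-q\|=O(\rho_l)$.
So $x_a(q')=(1+o(1))x_a(q)$ for $a<l$, and
\[
x_l(q')=(o(1)-\Lambda)x_l(q),\qquad\Lambda=\frac{2\sigma_l^{2\nu}}{\sigma_1\cdots\sigma_{l-1}}-1,
\]
where $\Lambda$ is close to $1$.
Thus \eqref{eq:components} also applies at $q'$.
The change of frame from $q$ to $q'$ alters the components of $u(q')$ by $O(h\|u\|^2)=O(\bar s_1^{2\nu+2})$, which is negligible in every component.
Hence the continuous functions $\langle u(q)+u(q'),g_a(q)\rangle/(\kappa_a\bar s_a^{2\nu+1})$ of $\sigma$ converge uniformly, as $h\to0$, to
\[
2\sigma_{a+1}^{2\nu+2}-2\sigma_a^{2\nu+1}\ \ (a\le l-2),\qquad(1+\Lambda^{2\nu+2})\sigma_l^{2\nu+2}-2\sigma_{l-1}^{2\nu+1},\qquad(\Lambda^{2\nu+1}-1)\sigma_l^{2\nu+1}.
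\]
This limit map vanishes at $\mathbf 1$.
A vector $v$ in the kernel of its derivative satisfies $2\nu v_l=\sum_{a<l}v_a$ and $v_a=\beta v_{a+1}$, so $v=0$ by \eqref{eq:geometric}.
The zero is therefore nondegenerate.
By homotopy invariance of the Brouwer degree, for small $h$ the equation $u(q)+u(q')=0$ has a solution with $\sigma\to\mathbf 1$.
It gives an orbit of period two with speed $(1+o(1))\kappa_l\bar s_l^{2\nu+1}$.
\end{proof}

The largest $l$ with $\beta^l\le2$ is $1,2,3,5$ for $\nu=0,1,2,3$.
Theorem \ref{thm:period} makes no claim about the stability of these orbits or about longer periods.

A remedy that works for every $l$ is to slow a task down near the singularities of the tasks \emph{above} it.
Fading tasks in and out is an established way to obtain continuous commands \cite{Mansard2009,Lee2012}.
The following choice keeps the exact projectors and changes the law only where some $\Delta_a$ is below a chosen threshold.

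\begin{theorem}\label{thm:activation}
Let $\nu=0$, $\eta=0$, $\psi_1=1$, and $\psi_a=\min\{1,\Delta_{a-1}/\bar\Delta\}$ for $a\ge2$, where $\bar\Delta>0$ is arbitrary.
\begin{enumerate}
\item For small $h$, all trajectories starting near a nondegenerate conflict converge to it geometrically.
\item Let $f$ be periodic in every joint.
For almost every target $p$ there is $h_0>0$ such that $\sum_t\|u(q_t)\|^2<\infty$ for all $h\le h_0$ and all $q_0\in\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $b>a$ we have $\|z_b\|\le C\psi_b\le C\Delta_a\le C\sigma_{\min}(B_a)$.
Hence
\begin{equation}\label{eq:slaved}
\|z_b\|\le C\|z_a\|\quad(b>a)\qquad\text{wherever }\psi_a\ge c\text{ and }\|e_a\|\ge c.
\end{equation}

1) Near $q^*$ we have $\psi_a\ge c$ for $a\le j$, so part 1) of Lemma \ref{lem:trap} holds with the same proof.
By \eqref{eq:slaved}, $\|u\|^2\le CW$.
Then \eqref{eq:W} gives $W(q_{t+1})\le(1-ch)W(q_t)$ for small $h$.

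2) By Sard's theorem, for almost every $p$ each $p_{1:a}$ is a regular value of $f_{1:a}$.
By periodicity there is $\epsilon>0$ such that $\Delta_a\ge\epsilon$ whenever $\sum_{b\le a}\|e_b\|\le\epsilon$.
Put $W_0=0$ and $W_a=\|e_a\|+KW_{a-1}$, with $K\ge1$ large.
Where $W_{a-1}\le\epsilon$, we have $\psi_a\ge c$ and $A_b\ge cI$ for $b<a$.
As in Lemma \ref{lem:trap}, the increment of $W_a$ is then at most $-ch(W_{a-1}+\|z_a\|^2)+Ch^2\|u\|^2$.

Suppose in addition that $a=l$ or $W_a\ge\epsilon/2$.
Then $\|u\|^2\le C(W_{a-1}+\|z_a\|^2)$.
This is clear if $a=l$ or $KW_{a-1}\ge\epsilon/4$, and otherwise it follows from \eqref{eq:slaved}.
So $W_a$ falls by at least $ch\|u\|^2$ when $h$ is small.

Now assume that $W_{a-1}\le\epsilon$ from some step on, which is true for $a=1$.
If $a=l$, or if $W_a\ge\epsilon/2$ at all later steps, then $\sum\|u\|^2<\infty$.
Otherwise $W_a<\epsilon/2$ at some later step.
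Since $W_a$ changes by at most $Ch\le\epsilon/2$ per step and does not increase while it is at least $\epsilon/2$, it stays at most $\epsilon$ from then on.
Induction on $a$ completes the proof.
\end{proof}

The price is that a conflict also stops the lower priority tasks on joints that it does not involve.

\section{Example}
\label{sec:example}

Consider a planar arm with $n\ge l$ revolute joints, link lengths $\mathsf L_i>0$, and $\mathsf L=\sum_i\mathsf L_i$.
Let $\vartheta_i$ be the sum of the first $i$ joint angles.
The horizontal position of the end-effector and the height of the end of link $k$ are
\[
\mathsf x=\sum_{i\le n}\mathsf L_i\cos\vartheta_i,\qquad\mathsf y_k=\sum_{i\le k}\mathsf L_i\sin\vartheta_i .
\]

\emph{1) An unreachable target.}
Let $f_1=\mathsf x$ with $p_1>\mathsf L$, and let $f_a=\mathsf y_{n+2-a}$ with $p_a\ne0$ for $2\le a\le l$.
At $q^*=0$, the function $\mathsf x$ has a nondegenerate maximum and the gradients of $\mathsf y_1,\dots,\mathsf y_n$ are independent.
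So $q^*$ is a nondegenerate conflict of depth $l$.
With four tasks, Theorem \ref{thm:random} gives a speed of order $h^{1/14}$ and an acceleration of order $h^{-13/14}$, although every nearby continuous-time trajectory converges exponentially.

For $n=l=2$ this is the manipulator of \cite[Sec.~VIII]{An2019a}.
Take unit links, unit gains, $p=(3,1)$, and $\alpha=4$.
Then $\kappa_1=1$, $\kappa_2=\sqrt5$, and $S_2=2/5$.
By \eqref{eq:balance}, the orbit of Theorem \ref{thm:period} has speed $(1+o(1))\sqrt h$ and reverses direction at every step.

\emph{2) Reachable but incompatible targets.}
Let $l\ge3$ and $0<\vartheta<\pi/2$.
Take $f_1=\mathsf y_n$ with $p_1=\mathsf L\sin\vartheta$, and $f_2=\mathsf x$ with $\mathsf L\cos\vartheta<p_2<\mathsf L$.
Let $q^*$ be the configuration with all $\vartheta_i=\vartheta$.
For $a\ge3$, take $f_a=\mathsf y_{n+2-a}$ with any reachable target other than $f_a(q^*)$.
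Each task can be achieved on its own.
The function $\mathsf x\cos\vartheta+\mathsf y_n\sin\vartheta=\sum_i\mathsf L_i\cos(\vartheta_i-\vartheta)$ has a nondegenerate maximum at $q^*$, which gives (C2) with $j=2$.
The gradients of the heights are again independent, which gives (C3).
So $q^*$ is a nondegenerate conflict of depth $l-1$, and Theorems \ref{thm:deterministic} and \ref{thm:random} apply.
In both cases the activation function of Theorem \ref{thm:activation} restores geometric convergence near $q^*$.

\section{Conclusion}
\label{sec:conclusion}

At a nondegenerate conflict of depth $d\ge2$, the convergence of the constantly damped PIK laws does not survive sampling.
The speed of the resulting chattering is governed by $h^{1/(2^d-2)}$.
This order is exact in the mean under very small random perturbations, and the acceleration then diverges as $h\to0$.
Determinant-based damping excludes period-two oscillations on all mechanisms only when $((2\nu+2)/(2\nu+1))^l\le2$.
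An activation function driven by the higher priority Jacobians removes the local chattering for any number of tasks.
Three questions remain open here: a lower bound on the mean speed without any perturbation, the typical behavior for $\nu>0$, and the law $\alpha=2$ with vector-valued lower priority tasks.

\end{document}
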